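# Two unlabelled batches identify the transport map under generalized target shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsupervised domain adaptation under generalized target shift (GeTarS), where class conditionals and class proportions both change. Kirchmeyer et al. (2022) correct the two shifts with an optimal transport (OT) map and a reweighting. Their guarantee needs disjoint classes, and it assumes that the solution sends classes onto classes. When the $K$ classes overlap, every vector of proportions explains the target marginal exactly. We prove that a second unlabelled target batch, with different and unknown proportions, removes this ambiguity. In dimension $d\ge2$, for every regular source and almost every smooth OT shift, any two such batches determine the map and both proportion vectors, whatever the value of $K$. Recovery is Lipschitz stable, which yields a target risk bound with no label term. For analytic sources and *every* smooth OT shift, $\lfloor 2\log_2K\rfloor+5$ batches with generic proportions suffice. With $K$ linearly independent batches, neither smoothness nor genericity is needed. The counts $2$ and $K$ are optimal for their respective statements.

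## 1 Introduction

In unsupervised domain adaptation (UDA), labels are available on a source domain and predictions are needed on a target domain. Two special cases are well understood. Under **target shift**, only the class proportions change, and they are identified when the conditionals are linearly independent (Lipton et al., 2018; Redko et al., 2019). Under **conditional shift** by an OT map, the proportions are fixed, and Brenier's theorem identifies the map. **GeTarS** (Zhang et al., 2013) combines the two. The map is then needed to estimate the proportions, and the proportions are needed to estimate the map.

Existing guarantees break this circle in three ways. First, one can restrict the shift to a location-scale family (Zhang et al., 2013; Gong et al., 2016). Second, one can assume a representation in which the conditionals already agree (Combes et al., 2020). Finally, one can assume that the classes form clusters (Rakotomamonjy et al., 2022; Kirchmeyer et al., 2022). The last of these works introduces OSTAR, which learns one nonparametric map for all classes. It also assumes that the solution of its optimization problem sends each source conditional to some target conditional.

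We ask when a shared OT map and the proportions can be recovered without such hypotheses. One target marginal cannot suffice. However, target data often come in batches, such as days or sites, that share an acquisition process and differ in class composition. Requiring *one* OT map to align *all* batches turns out to be a very rigid condition. Our contributions are as follows.

- **Two batches suffice for almost every shift** (Theorem 1). The source need not be generic, and the two proportion vectors only need to differ. The number of batches depends on neither $K$ nor $d$.
- **$K$ independent batches always suffice** (Theorem 2), for arbitrary linearly independent densities and through an explicit formula. In contrast, $K-1$ batches can fail.
- **$O(\log K)$ generic batches suffice for every smooth shift** of an analytic source (Theorem 3).
- **Alignment error controls the target risk** (Corollary 1). Plug-in estimators inherit the Wasserstein rate of the marginals (Corollary 2).

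Section 2 gives the setting and Section 3 the results. Section 4 treats estimation and Section 5 earlier work. The proofs of the theorems are in Appendix C.

## 2 Proposed approach

### 2.1 Problem definition

A fixed encoder maps inputs to $\mathbb R^d$. The source conditionals $P_1,\dots,P_K$, with $K\ge2$, have densities $f_1,\dots,f_K$. The target conditionals $Q_1,\dots,Q_K$ are unknown. For $a\in\mathbb R^K$ we write $P_a=\sum_k a_kP_k$, and similarly $f_a$ and $Q_a$. The probability simplex in $\mathbb R^K$ is $\Delta$.

We observe the source conditionals and $m$ unlabelled target marginals
$$Q_{p^1},\dots,Q_{p^m},$$
called *batches*. All the proportions $p^j\in\Delta$ are unknown.

An *OT map* is the gradient of a convex function that is finite almost everywhere for each $P_k$. Maps that agree almost everywhere for each $P_k$ are regarded as equal.

### 2.2 Aligning several batches with one map

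We look for an OT map $\phi'$ and proportions $p'^1,\dots,p'^m\in\Delta$ such that
$$\phi'_\#P_{p'^j}=Q_{p^j},\qquad j=1,\dots,m. \tag{AL}$$
For two batches $Q_p,Q_q$, the *alignment error* of a candidate is
$$\mathcal A(\phi',p',q')=W_2(\phi'_\#P_{p'},Q_p)+W_2(\phi'_\#P_{q'},Q_q).$$
Evaluating it requires no target labels.

### 2.3 Assumptions

**Assumption 1 (OT shift).** The $Q_k$ have densities, and $Q_k=\phi_\#P_k$ for a single OT map $\phi=\nabla\psi$.

This is the least-action premise of mapping methods, stated as a property of the data. It is a pointwise form of cyclical monotonicity, stronger than the class-level form for the cost $W_2^2$. The map may be far from the identity. We say that the batches *identify the shift* if $(\phi,p^1,\dots,p^m)$ is the only solution of (AL). They then determine every $Q_k$, and hence the Bayes classifier of every batch.

**Assumption 2 (Linear independence).** The $P_k$ are linearly independent.

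This is already necessary under pure target shift. Theorem 2 uses only Assumptions 1 and 2.

**Assumption 3 (Regularity).** The $P_k$ are supported on $\overline\Omega$, where $\Omega$ is a bounded, smooth, uniformly convex domain. The $f_k$ are smooth and positive on $\overline\Omega$, and linearly independent on every nonempty open subset of $\Omega$. For a fixed integer $s\ge5$, the potential $\psi$ belongs to
$$\Psi=\{\psi\in C^s(\overline\Omega):\ D^2\psi\succ0\text{ on }\overline\Omega,\ \ \nabla\psi(\Omega)\text{ is uniformly convex}\}.$$

Apart from local independence, this is the classical setting of OT regularity theory. For analytic densities, such as truncated Gaussians, local independence follows from Assumption 2. The set $\Psi$ is open in $C^s(\overline\Omega)$ and contains all positive definite quadratics. Every class has positive density at every point, so no region belongs to a single class.

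## 3 Theoretical results

### 3.1 Uniqueness of the solution to the alignment problem

**Theorem 1 (Two batches).** *Let $d\ge2$, and fix any source satisfying Assumption 3. There is an open dense set $\Psi_*\subset\Psi$ with the following properties.*

1. *The set $\Psi\setminus\Psi_*$ is null for every Gaussian measure with full support on $C^s(\overline\Omega)$.*
2. *Let $\psi\in\Psi_*$, $\phi=\nabla\psi$ and $Q_k=\phi_\#P_k$. There is a constant $C$ such that, for all $p\ne q$ in $\Delta$, all OT maps $\phi'$ and all $p',q'\in\Delta$,*
$$|p'-p|+|q'-q|+\|\phi'-\phi\|_{L^2(\Omega)}\ \le\ \frac{C}{|p-q|}\,\mathcal A(\phi',p',q'). \tag{1}$$

*In particular, for $\psi\in\Psi_*$, any two batches with different proportions identify the shift.*

One exceptional set serves for all pairs $(p,q)$. The Gaussian measure may be concentrated on analytic functions, so the result does not rely on the shift being rough.

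The mechanism is as follows. A false solution has the form $\phi\circ R$, where $R$ carries two source mixtures to two others. We show that it survives only a set of perturbations of $\psi$ of infinite codimension, unless the Jacobian of $R$ is everywhere scalar. For $d\ge2$, that exception forces $R=\mathrm{Id}$. False solutions depend on finitely many parameters, so almost no $\psi$ admits one.

The next result has no exceptional set. For a finite-dimensional space $V$ spanned by probability measures, let $\mathcal C(V)$ be the compact convex set of *all* probability measures in $V$. Let $\operatorname{cen}(V)$ be its centroid.

**Theorem 2 ($K$ batches).** *Under Assumptions 1 and 2, batches whose proportions span $\mathbb R^K$ identify the shift. Moreover, $\phi$ is the OT map from $\operatorname{cen}(\operatorname{span}_kP_k)$ to $\operatorname{cen}(\operatorname{span}_jQ_{p^j})$.*

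The map is thus obtained without first estimating any proportion. Far fewer batches are needed if their proportions are generic.

**Theorem 3 (Logarithmically many batches).** *Let Assumptions 1–3 hold. Suppose that $\partial\Omega$ is real-analytic and that the $f_k$ extend analytically to a neighbourhood of $\overline\Omega$. If*
$$m>2\log_2K+4,$$
*then for every $\psi\in\Psi$, Lebesgue-almost every $(p^1,\dots,p^m)\in\Delta^m$ identifies the shift.*

For $K=1000$, this gives $m=24$ in any dimension. The proof converts a large family of false solutions into a bilinear map without zero divisors, and topology bounds the dimensions of such maps.

**Proposition 1 (Limits).**

1. *Under Assumptions 1–3, one batch never identifies the shift: every $p'\in\Delta$ occurs in a solution of (AL).*
2. *For every $K$ and $d$, there are an analytic source satisfying Assumption 3 and $K-1$ linearly independent positive proportion vectors that do not identify $\phi=\mathrm{Id}$.*
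3. *For $d=1$, the same example fails for every $\psi\in\Psi$. Hence Theorem 1 is false for $d=1$ and $K\ge3$.*
4. *The factor $|p-q|^{-1}$ in (1) cannot be replaced by $o(|p-q|^{-1})$.*

Minimizing the transport cost does not resolve item 1. If $\phi$ is the OT map from $P_p$ to $P_{p'}$, then the false solution $(\mathrm{Id},p')$ has cost zero.

### 3.2 Control of the target risk

Let $\ell(z,k)\in[0,1]$ be the loss of a predictor at $z$ when the label is $k$. Its risk on the first batch is $\epsilon_T=\sum_kp_k\int\ell(\cdot,k)\,dQ_k$. Its risk on the mapped and reweighted source is $\epsilon_N=\sum_kp'_k\int\ell(\cdot,k)\,d(\phi'_\#P_k)$.

**Corollary 1.** *In the setting of (1), if $\ell$ is $M$-Lipschitz in $z$, then*
$$|\epsilon_T-\epsilon_N|\le\frac{C'(1+M)}{|p-q|}\,\mathcal A(\phi',p',q'),$$
*where $C'$ depends only on the source and on $\psi$.*

*Proof.* We have $|\epsilon_T-\epsilon_N|\le\|p-p'\|_1+M\max_k\|\phi'-\phi\|_{L^1(P_k)}$. Apply (1). ∎

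The bound of Kirchmeyer et al. (2022, Theorem 1) has an additional label term, which cannot be computed and need not vanish at perfect alignment. With a second batch, that term is no longer needed.

## 4 Estimation

Let $\hat P_k$, supported in $\overline\Omega$, and $\hat Q_p,\hat Q_q$ be estimates within $W_2$-distance $\varepsilon$ of $P_k,Q_p,Q_q$. Let $\hat{\mathcal A}$ be the alignment error computed from them. Given $L\ge\operatorname{Lip}(\phi)$, let $(\hat\phi,\hat p,\hat q)$ minimize $\hat{\mathcal A}$ over $L$-Lipschitz OT maps and pairs of proportions.

**Corollary 2.** *In the setting of (1),*
$$|\hat p-p|+|\hat q-q|+\|\hat\phi-\phi\|_{L^2(\Omega)}\le \frac{4C(L+1)\,\varepsilon}{|p-q|}.$$

*Proof.* Joint convexity of $W_2^2$ and the triangle inequality give $|\hat{\mathcal A}-\mathcal A|\le2(L+1)\varepsilon$ for all candidates. The truth has $\mathcal A=0$, so the minimizer has $\mathcal A\le4(L+1)\varepsilon$. Apply (1). ∎

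For empirical measures of $n$ points and $d\ge5$, one can take $\mathbb E\varepsilon=O(n^{-1/d})$ (Fournier & Guillin, 2015). Any faster estimator of the marginals transfers in the same way. The dependence on $\varepsilon$ is linear, as in plug-in bounds for OT maps without label shift (Manole et al., 2024). The quantity $\varepsilon$ may also include misspecification, such as a small drift of the conditionals between batches.

## 5 Related work

**UDA.** The GeTarS results cited in Section 1 use one target marginal. Our hypotheses do not contain theirs: we need more batches and a shared OT map, but no parametric form, clusters or assumed matching of conditionals. The closest use of several batches is by Roberts et al. (2022). They need no source domain, but they require at least $K$ batches of full rank and a region specific to each class, and they recover the classes up to permutation.

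**Identifiability of transport maps.** Shrestha & Fu (2024) and Botvinick-Greenhouse & Yang (2026) recover a map from several pairs of distributions that are known to correspond. Here the source mixture that corresponds to each batch is unknown. Shrestha et al. (2026) use a sparse Jacobian and one paired sample, without label shift. Moving several measures by one map is the subject of simultaneous OT (Wang & Zhang, 2022), where all the measures are given. We know of no earlier result that identifies a nonparametric shift and the proportions of overlapping classes from a number of batches independent of $K$ and $d$.

**Methods.** Proving genericity with finite-dimensional spaces of perturbations follows Hunt et al. (1992). The link between families of skew flats and vector fields on spheres, which motivates the proof of Theorem 3, appears in Ovsienko & Tabachnikov (2013). The obstruction we use is due to Adams (1962) and Atiyah (1962).

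## 6 Conclusion

With one target batch, label shift cannot be told apart from a nonparametric OT shift. Label shift between target batches supplies the missing information. In the regular setting, two batches suffice for almost every shift, and for analytic sources logarithmically many generic batches suffice for every shift. For arbitrary linearly independent densities, $K$ independent batches suffice.

## Appendix A: Background on optimal transport and topology

**(F1) Brenier–McCann theorem** (McCann, 1995). If $\mu$ has a density and $\nu$ is a probability measure, there is a $\mu$-a.e. unique gradient of a convex function pushing $\mu$ to $\nu$. It is optimal for the quadratic cost when second moments are finite. If $\nu$ also has a density, the gradient of the conjugate function is an almost everywhere inverse.

**(F2) Regularity** (Caffarelli, 1996; Urbas, 1997; Schauder theory). Consider positive $C^3$ probability densities on the closures of two bounded uniformly convex $C^4$ domains. The OT map $T$ between them is a $C^{2,1/2}$ diffeomorphism of the closures, with $C^{-1}I\preceq DT\preceq CI$. The constant is uniform under uniform bounds on the norms and infima of the densities, and on the size, smoothness and curvature of the domains.

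**(F3) Stability** (see Manole et al., 2024). Let $T=\nabla u$ with $\lambda I\preceq D^2u\preceq LI$ on $\overline\Omega$, where $\lambda>0$. Let $\mu$ have a density on $\Omega$, and let $T'$ be the gradient of a convex function. Then
$$\|T'-T\|_{L^2(\mu)}\le(1+2L/\lambda)\,W_2(T'_\#\mu,T_\#\mu).$$

We include the short argument. Let $X'\sim\mu$ and $Y'=T'(X')$. Couple $Y\sim T_\#\mu$ optimally with $Y'$, and set $X=T^{-1}(Y)\sim\mu$. Optimality of $T'$ gives $\mathbb E\langle Y',X'-X\rangle\ge0$. Strong convexity and $\mathbb Eu(X)=\mathbb Eu(X')$ give $\frac\lambda2\mathbb E|X'-X|^2\le-\mathbb E\langle Y,X'-X\rangle$. Combining these, $\|X'-X\|_2\le\frac2\lambda\|Y'-Y\|_2$. Finally, $|Y'-T(X')|\le|Y'-Y|+L|X-X'|$.

**(F4) Reweighting.** Under Assumption 3, $W_2(P_p,P_{p'})\le C|p-p'|$. To see this, solve the Neumann problem $-\operatorname{div}\nabla u=f_{p'-p}$. Then use the flux $\nabla u$ in the Benamou–Brenier formula along the segment from $f_p$ to $f_{p'}$.

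**(F5) Nonsingular bilinear maps** (Adams, 1962; Atiyah, 1962). Let $k,e\ge1$. Suppose that a bilinear map $\mathbb R^k\times\mathbb R^e\to\mathbb R^N$ vanishes only when one of its arguments vanishes. Then
$$2^{\lfloor(k-1)/2\rfloor}\ \text{ divides }\ 2^{i-1}\binom Ni\qquad\text{for }N-e<i\le N.$$

Indeed, the map gives $e$ independent sections of the sum of $N$ tautological line bundles over $\mathbb{RP}^{k-1}$. The reduced complex K-theory class $x$ of the line bundle has order $2^{\lfloor(k-1)/2\rfloor}$ and satisfies $x^2=-2x$. The sections force $\gamma^i(Nx)=\binom Nix^i$ to vanish for $i>N-e$.

## Appendix B: Discussion

The constant in (1) comes from a compactness argument. We do not quantify its dependence on $d$, $K$ or $\psi$. The estimator of Section 4 solves a nonconvex problem, and we make no claim about its running time.

Particular shifts, including the identity, can be exceptional in Theorem 1, as Proposition 1 shows. Theorems 2 and 3 cover such shifts. We do not know whether the logarithm in Theorem 3 can be replaced by a constant.

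## Appendix C: Proofs

### C.1 Proof of Theorem 1

**Notation.** Let $V_0=\{a\in\mathbb R^K:\sum_ka_k=0\}$, and let $\mathbb S$ be its unit sphere. Let $\mathcal G=\{\nabla z:z\in W^{1,2}(\Omega)\}$, a closed and hence weakly closed subspace of $L^2$. Write $H=D^2\psi$. For a signed measure $\sigma$ of mass zero, let
$$\|\sigma\|_*=\sup\Big\{\int g\,d\sigma:\ \operatorname{Lip}(g)\le1\Big\}.$$

Given $(\psi,p,p')\in\Psi\times\Delta^2$, let $T$ be the OT map from $P_{p'}$ to $\phi_\#P_p$, and let $R=\phi^{-1}\circ T$. Then $R_\#P_{p'}=P_p$, and $R=\mathrm{Id}$ if $p'=p$. By (F2), $R$ is a $C^2$ diffeomorphism of $\overline\Omega$. Both $T$ and $R$ are bi-Lipschitz, uniformly in $p,p'$ and locally uniformly in $\psi$.

For two such triples, with potentials near a fixed element of $\Psi$, we have
$$\|T_1-T_2\|_2+\|R_1-R_2\|_2\le C\big(\|\psi_1-\psi_2\|_{C^1}+|p_1-p_2|+|p'_1-p'_2|\big). \tag{2}$$
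For $T$, this follows from (F3), (F4) and the triangle inequality. For $R$, use
$$|R_1-R_2|\le C|\phi_1(R_1)-\phi_1(R_2)|\le C\big(|T_1-T_2|+\|\phi_1-\phi_2\|_\infty\big).$$

We distinguish two obstructions to (1). In both, $v$ stands for the direction of $q-p$.

- A **finite alias** of $\psi$ is a tuple $\theta=(p,v,p',v')\in\Delta\times\mathbb S\times\Delta\times V_0$ with $p'\ne p$ and $R_\#P_{v'}=P_v$.
- An **infinitesimal alias** of $\psi$ is a tuple $\theta=(p,v,a,b)\in\Delta\times\mathbb S\times V_0^2$ with $|a|+|b|=1$ for which some $\xi\in L^2(\Omega;\mathbb R^d)$ satisfies $H\xi\in\mathcal G$ and
$$\int f_p\,\xi\cdot\nabla g=\int f_a\,g,\qquad\int f_v\,\xi\cdot\nabla g=\int f_b\,g\qquad\text{for all }g\in C^\infty(\overline\Omega). \tag{3}$$

Define $\Psi_*$ as the set of potentials that have a neighbourhood on which, for some $c>0$,
$$\|R_\#P_{v'}-P_v\|_*\ge c\,(|p'-p|+|v'-v|)\qquad\text{for all }p,p'\in\Delta,\ v\in\mathbb S,\ v'\in V_0. \tag{4}$$
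This set is open by definition.

**Lemma 1.** *If $\psi\in\Psi$ has no alias of either kind, then $\psi\in\Psi_*$.*

*Proof.* Suppose $\psi\notin\Psi_*$. Then there are $\psi_n\to\psi$ and parameters with
$$\delta_n=|p'_n-p_n|+|v'_n-v_n|>0,\qquad D_n=\|R_{n\#}P_{v'_n}-P_{v_n}\|_*=o(\delta_n).$$
The $R_n$ are uniformly bi-Lipschitz and the $P_k$ are independent, so $D_n\ge c|v'_n|-C$. Hence $v'_n$ is bounded. Pass to a subsequence along which all parameters converge.

If $\lim\delta_n>0$, then (2) gives $R_\#P_{v'}=P_v$ in the limit. The equality $p'=p$ would give $R=\mathrm{Id}$ and $v'=v$, contradicting $\lim\delta_n>0$. The limit is therefore a finite alias.

If $\delta_n\to0$, then $\xi_n=(R_n-\mathrm{Id})/\delta_n$ is bounded in $L^2$ by (2). Along a subsequence,
$$\xi_n\rightharpoonup\xi,\qquad(p_n-p'_n)/\delta_n\to a,\qquad(v_n-v'_n)/\delta_n\to b,$$
with $|a|+|b|=1$. For smooth $g$,
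$$\int(g\circ R_n-g)f_{p'_n}=\int gf_{p_n-p'_n},\qquad\int(g\circ R_n-g)f_{v'_n}=\int gf_{v_n-v'_n}+O(D_n).$$
Taylor's formula gives $g\circ R_n-g=\delta_n\nabla g\cdot\xi_n+O(\delta_n^2)$ in $L^1$. Dividing by $\delta_n$ and passing to the limit yields (3).

Similarly, $(T_n-\phi_n)/\delta_n=(\phi_n\circ R_n-\phi_n)/\delta_n$ is bounded in $L^2$, belongs to $\mathcal G$, and equals $H_n\xi_n+O(\delta_n)$ in $L^1$. Thus $H\xi\in\mathcal G$, and we have an infinitesimal alias. ∎

The next lemma is the rigidity statement on which the theorem rests.

**Lemma 2.** *Let $p\in\Delta$ and $v\in\mathbb S$. Let $A,B$ be continuous symmetric matrix fields on $\overline\Omega$ with $B\succ0$. Let $Z$ be the set of $w\in C^s(\overline\Omega)$ for which there is $z\in W^{1,2}(\Omega)$ such that $\chi=A\nabla w+B\nabla z$ satisfies*
$$\int f_p\,\chi\cdot\nabla g=\int f_v\,\chi\cdot\nabla g=0\qquad\text{for all }g\in W^{1,2}(\Omega). \tag{5}$$
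*Then $Z$ is a closed subspace. If it has finite codimension, then $A(x)$ is a scalar multiple of $B(x)$ at every $x$.*

*Proof.* Taking $g=z$ in the first equation gives
$$\|\nabla z\|_2\le C\|\nabla w\|_2. \tag{6}$$
By linearity, this implies that $Z$ is closed.

Let $\beta=f_v/f_p$. Test the first equation with $\beta g$ and subtract the second. This gives $\chi\cdot\nabla\beta=0$ almost everywhere. The vectors $p$ and $v$ are linearly independent, so by Assumption 3 the function $\beta$ is constant on no open set. By continuity, it suffices to prove the claim at points $x_0\in\Omega$ where $n_0=\nabla\beta(x_0)\neq0$. Write $A_0=A(x_0)$ and $B_0=B(x_0)$.

Fix a finite-dimensional space $\mathcal F\subset C_c^\infty(\mathbb R^d)$ of dimension greater than $\operatorname{codim}Z$. For every small $\epsilon$, there is a unit vector $u_\epsilon\in\mathcal F$ such that
$$w_\epsilon(x)=\epsilon\,u_\epsilon\big((x-x_0)/\epsilon\big)$$
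belongs to $Z$. Let $z_\epsilon$ be the associated function. By (6), the fields $y\mapsto\nabla z_\epsilon(x_0+\epsilon y)$, extended by zero, are bounded in $L^2(\mathbb R^d)$. Along a sequence $\epsilon\to0$, they converge weakly to a curl-free field $\zeta$, while $u_\epsilon\to u\ne0$. The field $\chi_0=A_0\nabla u+B_0\zeta$ then satisfies
$$\operatorname{div}\chi_0=0,\qquad n_0\cdot\chi_0=0\qquad\text{on }\mathbb R^d.$$

Since $\zeta$ is curl-free, its Fourier transform has the form $i\kappa(\omega)\omega$ with $\kappa$ scalar. For almost every $\omega$,
$$\hat u\,\omega^\top A_0\omega+\kappa\,\omega^\top B_0\omega=0,\qquad\hat u\,n_0^\top A_0\omega+\kappa\,n_0^\top B_0\omega=0.$$
As $\hat u\neq0$ on an open set, we obtain the polynomial identity
$$(\omega^\top A_0\omega)(n_0^\top B_0\omega)=(\omega^\top B_0\omega)(n_0^\top A_0\omega).$$
Because $B_0\succ0$, the linear form $n_0^\top A_0\omega$ vanishes wherever the nonzero form $n_0^\top B_0\omega$ does. It is therefore $\lambda$ times that form for some $\lambda$. Cancelling gives $\omega^\top A_0\omega=\lambda\,\omega^\top B_0\omega$, and symmetry gives $A_0=\lambda B_0$. ∎

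We will also use the following observation. If $d\ge2$ and a $C^1$ map $F:\Omega\to\mathbb R^d$ satisfies $DF=\lambda(x)I$, then $\lambda$ is constant. Indeed, for $i\ne j$, we have $\partial_j\lambda=\partial_j\partial_iF_i=\partial_i\partial_jF_i=0$ in distributions.

**Lemma 3.** *Let $\theta$ be an alias of $\psi$. There is a closed subspace $Z\subset C^s(\overline\Omega)$ of infinite codimension with the following property. For every finite-dimensional subspace $W$ with $W\cap Z=\{0\}$, there are a neighbourhood $\mathcal N$ of $(\psi,\theta)$ and a constant $C$ such that*
$$\|\psi_2-\psi_1\|_{C^s}\le C|\theta_2-\theta_1| \tag{7}$$
*whenever $(\psi_i,\theta_i)\in\mathcal N$, each $\theta_i$ is an alias of $\psi_i$ of the same kind as $\theta$, and $\psi_2-\psi_1\in W$.*

*Proof.* In each case we take $Z$ from Lemma 2, with fields $A,B$ depending only on $(\psi,\theta)$. If (7) fails, there are two sequences of potentials with aliases, $(\psi_n,\theta_n)$ and $(\tilde\psi_n,\tilde\theta_n)$, both tending to $(\psi,\theta)$, such that
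$$\tilde\psi_n=\psi_n+t_nw_n,\qquad 0<t_n\to0,\qquad w_n\to w\in W\setminus\{0\},\qquad|\tilde\theta_n-\theta_n|=o(t_n).$$
We will show that $w\in Z$, which is a contradiction.

*Finite aliases.* Let $J=DR\circ R^{-1}$. The matrix $HJ=DT\circ R^{-1}$ is symmetric positive definite. Set
$$A=-H^{-1},\qquad B=H^{-1}J^\top=H^{-1}(HJ)^\top H^{-1}\succ0.$$
If $Z$ had finite codimension, Lemma 2 would make $J$ scalar. Then $R(x)=\lambda x+x_1$ with a constant $\lambda>0$. Such a map preserves the bounded domain $\Omega$ only if it is the identity, which contradicts $p'\ne p$. So $Z$ has infinite codimension.

By (2), $\eta_n=(\tilde R_n-R_n)/t_n$ is bounded in $L^2$. Pass to a weak limit $\eta$. The maps $R_n$ and $\tilde R_n$ are uniformly Lipschitz and tend to $R$ in $L^2$, hence uniformly. We have
$$\frac{\tilde T_n-T_n}{t_n}=\frac{\phi_n(\tilde R_n)-\phi_n(R_n)}{t_n}+\nabla w_n(\tilde R_n),$$
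and the left side is a bounded sequence in $\mathcal G$. Taylor's formula therefore gives
$$H(R)\,\eta+\nabla w(R)=\nabla(z\circ R)\qquad\text{for some }z\in W^{1,2}(\Omega).$$
With $\chi=\eta\circ R^{-1}$, this reads $H\chi+\nabla w=J^\top\nabla z$, that is, $\chi=A\nabla w+B\nabla z$.

Next, subtract the identities $R_{n\#}P_{p'_n}=P_{p_n}$ and $\tilde R_{n\#}P_{\tilde p'_n}=P_{\tilde p_n}$. For smooth $g$, we obtain $\int[g(\tilde R_n)-g(R_n)]f_{p'_n}=o(t_n)$, and so $\int\nabla g(R)\cdot\eta\,f_{p'}=0$. The same argument applies with $v'$ in place of $p'$. Changing variables by $R$ and using density of smooth functions gives (5). Thus $w\in Z$.

*Infinitesimal aliases.* Write $H\xi=\nabla u$. The first equation of (3) is the conormal Neumann problem
$$-\operatorname{div}(f_pH^{-1}\nabla u)=f_a.$$
It determines $\xi$. By Schauder theory, $\xi\in C^1(\overline\Omega)$, and $\xi$ is tangent to $\partial\Omega$. By the energy estimate, $\xi\in L^2$ is a locally Lipschitz function of $(\psi,p,a)$.

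Differentiating $H\xi=\nabla u$ shows that $HD\xi=D^2u-D^3\psi[\xi]$ is symmetric. We may therefore set
$$A=H^{-1}D\xi^\top=H^{-1}(HD\xi)^\top H^{-1},\qquad B=H^{-1}.$$
If $Z$ had finite codimension, $D\xi$ would be scalar, so $\xi=\lambda x+x_1$. Tangency and the divergence theorem give $\lambda=0$, and tangency then gives $x_1=0$. Now (3) yields $a=b=0$, a contradiction. So $Z$ has infinite codimension.

The sequence $\chi_n=(\tilde\xi_n-\xi_n)/t_n$ is bounded in $L^2$. Pass to a weak limit $\chi$. Subtracting the two copies of (3) and dividing by $t_n$ gives (5) in the limit. Moreover,
$$\frac{\tilde H_n\tilde\xi_n-H_n\xi_n}{t_n}=H_n\chi_n+D^2w_n\,\tilde\xi_n\in\mathcal G,$$
so $H\chi+D^2w\,\xi\in\mathcal G$. Since $D^2w\,\xi=\nabla(\nabla w\cdot\xi)-D\xi^\top\nabla w$, we obtain $\chi=A\nabla w+B\nabla z$ for some $z\in W^{1,2}(\Omega)$. Thus $w\in Z$. ∎

**Proof of part 1 and of density.** Let $\gamma$ be a Gaussian measure with full support. Its Cameron–Martin space is dense, and translations by elements of that space preserve null sets.

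Fix a potential $\psi$ with an alias $\theta$, and take $Z$ from Lemma 3. The Cameron–Martin space has dense image in the infinite-dimensional quotient $C^s/Z$. It therefore contains a subspace $W$ of dimension $4K+1$ with $W\cap Z=\{0\}$.

Shrink $\mathcal N$ to the product of a closed ball and a compact parameter neighbourhood, with $p'\neq p$ throughout in the finite case. Let $\mathcal B$ be the set of potentials in this ball that have an alias of the given kind in this parameter neighbourhood. The set $\mathcal B$ is closed, because $R$ and $\xi$ depend continuously on the data.

By (7), the intersection of $\mathcal B$ with any translate of $W$ is a Lipschitz image of a subset of $\mathbb R^{4K}$. It is thus Lebesgue-null in that translate. Fubini's theorem gives
$$\int_W\gamma(\mathcal B-w)\,dw=0.$$
Hence $\gamma(\mathcal B-w)=0$ for some $w\in W$, and so $\gamma(\mathcal B)=0$.

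By separability, countably many such neighbourhoods cover all pairs $(\psi,\theta)$ of both kinds. Lemma 1 then gives $\gamma(\Psi\setminus\Psi_*)=0$. Gaussian measures with full support exist on every separable Banach space, so $\Psi_*$ is also dense in $\Psi$.

**Proof of part 2.** Write $\mathcal A=\mathcal A(\phi',p',q')$, and let $T$ be the OT map from $P_{p'}$ to $Q_p$. By (F2), (F3) and positivity of the densities,
$$\|\phi'-T\|_{L^2(\Omega)}\le C\mathcal A.$$
Consequently $\|T_\#P_{q'}-Q_q\|_*\le C\mathcal A$.

Put $t=|q-p|$, $v=(q-p)/t$ and $v'=(q'-p')/t$. Subtract the identity $T_\#P_{p'}=Q_p$ and push forward by the Lipschitz map $\phi^{-1}$. This gives
$$t\,\|R_\#P_{v'}-P_v\|_*\le C\mathcal A.$$
By (4), $|p'-p|+|v'-v|\le C\mathcal A/t$. Finally, $|q'-q|\le|p'-p|+t|v'-v|$, and $\|T-\phi\|_2\le C|p'-p|$ by (2). Since $t\le\sqrt2$, these estimates prove (1). ∎

### C.2 Proof of Theorem 2

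**Lemma 4.** *Let $V$ and $U$ be spanned by finitely many probability measures with densities. Let $T$ be the gradient of a convex function, with $T_\#V=U$. Then $T_\#\operatorname{cen}(V)=\operatorname{cen}(U)$. This determines $T$ almost everywhere for every probability measure in $V$.*

*Proof.* Let $\mu$ be the average of the measures spanning $V$. Since $T_\#\mu\in U$ has a density, (F1) gives an almost everywhere inverse of $T$. Hence $T_\#:V\to U$ is a linear bijection that preserves mass and positivity in both directions. It maps $\mathcal C(V)$ affinely onto $\mathcal C(U)$, and so it maps centroid to centroid.

By (F1), this determines $T$ almost everywhere for $\operatorname{cen}(V)$. The centroid lies in the relative interior of $\mathcal C(V)$. It therefore dominates a positive multiple of each element of $\mathcal C(V)$. ∎

Let $V=\operatorname{span}_kP_k$ and $U=\operatorname{span}_jQ_{p^j}$. Since the proportions span $\mathbb R^K$, we have $U=\phi_\#V$. By (F1), the $Q_k$ are independent, so $\dim U=K$.

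For any solution of (AL), the space $\phi'_\#V$ contains $U$ and has dimension at most $K$. It thus equals $U$. Lemma 4 gives $\phi'=\phi$, together with the stated formula. Independence of the $Q_k$ then gives $p'^j=p^j$ for all $j$. ∎

### C.3 Proof of Theorem 3

Fix $\psi\in\Psi$. Let $\Lambda=\phi(\Omega)$, with outer normal $\nu$, and let $\rho_a$ be the density of $Q_a$. If $a\neq0$, then $f_a$ is a nonzero analytic function, so $\rho_a\ne0$ almost everywhere on $\Lambda$.

Let $\Theta$ be an open neighbourhood of $\Delta^2$ in its affine hull, small enough that $f_p,f_{p'}>0$ on $\overline\Omega$ for $\theta=(p,p')\in\Theta$. Let $F_\theta=\nabla\varphi_\theta$ be the OT map from $Q_p$ to $P_{p'}$. By (F2), we may take $\varphi_\theta\in C^{3,1/2}(\overline\Lambda)$ with mean zero.

**Step 1: $\varphi_\theta$ depends analytically on $\theta$.** Let $h$ be the signed distance to $\partial\Omega$, which is analytic near $\partial\Omega$. For mean-zero $\varphi$ near $\varphi_{\theta_0}$ and $c\in\mathbb R$, consider
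$$(\varphi,c,\theta)\mapsto\Big(f_{p'}(\nabla\varphi)\det D^2\varphi-\rho_p-c,\ \ h(\nabla\varphi)|_{\partial\Lambda}\Big)\in C^{1,1/2}(\overline\Lambda)\times C^{2,1/2}(\partial\Lambda).$$
This map is analytic, because Hölder spaces are Banach algebras and the $f_k$ and $h$ are analytic. At $(\varphi_{\theta_0},0,\theta_0)$, its derivative in $(\varphi,c)$ is
$$(\dot\varphi,\dot c)\mapsto\big(\operatorname{div}(\rho_pX)-\dot c,\ \ \kappa\,X\cdot\nu\big),\qquad X=(D^2\varphi_{\theta_0})^{-1}\nabla\dot\varphi,$$
where $\kappa=\partial_\nu(h\circ F_{\theta_0})$ is nowhere zero. This is a conormal Neumann problem, in which $\dot c$ absorbs the compatibility condition. It is an isomorphism by Schauder theory.

The analytic implicit function theorem gives a local analytic family of zeros $(\varphi,c)$. Each such $\varphi$ is uniformly convex, and its gradient sends $\partial\Lambda$ into $\partial\Omega$. The gradient is therefore a diffeomorphism onto $\overline\Omega$. Integrating the first equation gives $c=0$, and (F1) gives $\varphi=\varphi_\theta$.

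**Step 2: false solutions lie in analytic families.** Define
$$G_\theta=\{(a,a')\in\mathbb R^K\times\mathbb R^K:\ \rho_a=f_{a'}(F_\theta)\det DF_\theta\}.$$
This space contains $(p,p')$. Its projection onto the first factor is injective, and its elements satisfy $\sum_ka_k=\sum_ka'_k$.

If $p'\ne p$, then $\dim G_\theta<K$. Otherwise the OT map $F_\theta^{-1}$ would carry $\operatorname{span}_kP_k$ onto $\operatorname{span}_kQ_k$. By Lemma 4 it would equal $\phi$, which forces $p'=p$.

Consider a false solution of (AL). It has $p'^1\ne p^1$, since equality would give $\phi'=\phi$ and then $p'^j=p^j$ for all $j$. With $\theta=(p^1,p'^1)$, we have $\phi'=F_\theta^{-1}$, and all the pairs $(p^j,p'^j)$ lie in $G_\theta$.

For a nonempty proper subset $I\subset\{1,\dots,K\}$, let $\Theta_I$ be the set of $\theta$ for which $(a,a')\mapsto a_I$ is a bijection from $G_\theta$ to $\mathbb R^I$. Every $\theta$ with $p'\ne p$ lies in some $\Theta_I$.

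The space $G_\theta$ is the kernel of the $L^2$ Gram matrix of the $2K$ functions $\rho_k$ and $-f_k(F_\theta)\det DF_\theta$. By Step 1, this matrix is analytic in $\theta$. The set $\Theta_I$ is defined by the vanishing and nonvanishing of its minors, so it is semianalytic. It is therefore a countable union of analytic submanifolds (Bierstone & Milman, 1988).

Fix one such submanifold $\mathcal M$. Put $e=|I|$ and $r=K-e\ge1$, and list the coordinates in $I$ first. By Cramer's rule,
$$G_\theta=\big\{\big((u,E_\theta u),\,L_\theta u\big):u\in\mathbb R^e\big\},$$
where the matrices $E_\theta\in\mathbb R^{r\times e}$ and $L_\theta\in\mathbb R^{K\times e}$ are analytic on $\mathcal M$. Every tuple $(p^1,\dots,p^m)$ that admits a false solution lies in the image of one of the countably many maps
$$\mathcal M\times(\mathbb R^e)^m\to(\mathbb R^K)^m,\qquad(\theta,u_1,\dots,u_m)\mapsto\big((u_j,E_\theta u_j)\big)_{j\le m}. \tag{8}$$

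**Step 3: a nonsingular bilinear map.** Fix $\theta\in\mathcal M$, and let dots denote derivatives along a tangent vector $\tau$. Differentiating the identity that defines $G_\theta$ gives, for all $u\in\mathbb R^e$,
$$\rho_{(0,\dot Eu)}-f_{\dot Lu}(F_\theta)\det DF_\theta=\operatorname{div}\big(\rho_{(u,E_\theta u)}X\big),\qquad X=(D^2\varphi_\theta)^{-1}\nabla\dot\varphi. \tag{9}$$
Here $X\in C^1(\overline\Lambda)$, and differentiating the boundary condition gives $X\cdot\nu=0$.

Suppose that $\dot Eu=0$ and $\dot Lu=0$ for some $u\ne0$, and write $\rho=\rho_{(u,E_\theta u)}$. Then $\operatorname{div}(\rho X)=0$. Since $\rho\neq0$ almost everywhere, the Lipschitz field $|\rho|X$ also has zero divergence almost everywhere. Integration against $\dot\varphi$ yields
$$0=\int_\Lambda|\rho|\,X\cdot\nabla\dot\varphi=\int_\Lambda|\rho|\,X^\top D^2\varphi_\theta\,X,$$
so $X=0$. Now (9) shows that $((0,\dot Eu'),\dot Lu')\in G_\theta$ for *every* $u'$. By the definition of $\Theta_I$, this forces $\dot E=0$.

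Let $k$ be the rank of the differential of $\theta\mapsto E_\theta$. Choose a $k$-dimensional space of tangent vectors on which this differential is injective. On that space, we have just shown that
$$(\tau,u)\mapsto(\dot Eu,\dot Lu)$$
vanishes only if $\tau=0$ or $u=0$. The coordinate sums of $\dot Eu$ and $\dot Lu$ agree, so this bilinear map takes values in a space of dimension $N=K+r-1$.

**Step 4: counting dimensions.** Assume $k\ge1$. We have $N-e=2r-1$ and $2r\le N$, so (F5) applies with $i=2r$. By Kummer's theorem, the largest power of $2$ dividing $\binom N{2r}$ is at most $N$. Hence
$$\frac{k-2}{2}\le\Big\lfloor\frac{k-1}2\Big\rfloor\le2r-1+\log_2N.$$
Since $N\le K^r$, it follows that
$$k\le r\,(4+2\log_2K)<mr.$$
The inequality $k<mr$ also holds when $k=0$.

The differential of (8) therefore has rank at most $me+k<mK$ everywhere. By Sard's theorem, the image of (8) is Lebesgue-null. This image is invariant under rescaling each of the $m$ vectors separately, so its intersection with $\Delta^m$ is null in $\Delta^m$. Taking the countable union over $I$ and $\mathcal M$ completes the proof. ∎

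### C.4 Proof of Proposition 1

**Item 1.** By (F1), there is an OT map from $P_{p'}$ to $Q_p$ for every $p'\in\Delta$.

**Item 2.** Let $\Omega$ be the unit ball, and let
$$R(x)=\tfrac12(1+|x|^2)\,x=\nabla\big(\tfrac14|x|^2+\tfrac18|x|^4\big).$$
This is an OT map and an analytic diffeomorphism of $\mathbb R^d$ that preserves $\Omega$. Let $\mu_1$ be uniform on $\Omega$, and let $\mu_{k+1}=R_\#\mu_k$. These measures have positive analytic densities.

They are linearly independent. Otherwise, the span $V'$ of finitely many of them would be mapped onto itself by $R_\#$. Since the identity also maps $V'$ onto itself, Lemma 4 would give $R=\mathrm{Id}$ on $\Omega$.

Let $\bar\mu$ be the average of $\mu_1,\dots,\mu_K$, and put $P_k=(1+\eta)\mu_k-\eta\bar\mu$. For small $\eta>0$, this source satisfies Assumption 3. Moreover $\mu_k=P_{\pi^k}$, where
$$\pi^k_l=\frac{\delta_{kl}+\eta/K}{1+\eta}.$$
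The vectors $\pi^k$ are positive and linearly independent. For $\phi=\mathrm{Id}$, the batches with proportions $\pi^2,\dots,\pi^K$ admit the false solution $(R,\pi^1,\dots,\pi^{K-1})$.

**Item 3.** If $d=1$, then $\phi\circ R$ is increasing, and hence an OT map, for every $\psi\in\Psi$. So $(\phi\circ R,\pi^1,\dots,\pi^{K-1})$ is a false solution.

**Item 4.** Fix distinct interior points $p,p'\in\Delta$ and a vector $v\in\mathbb S$. Let $T$ be the OT map from $P_{p'}$ to $Q_p$. For small $t>0$, put $q=p+tv$ and $q'=p'+tv$. By (F2) and (F4),
$$\mathcal A(T,p',q')\le W_2(T_\#P_{q'},T_\#P_{p'})+W_2(Q_p,Q_q)\le Ct.$$
Meanwhile $|p-q|=t$, and the left side of (1) is at least the fixed number $|p'-p|>0$. ∎
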